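\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newcommand{\Sem}{\textbf{\emph{s}}}
\newcommand{\Aem}{\textbf{\emph{a}}}
\newcommand{\Iem}{\textbf{\emph{i}}}
\newcommand{\Rem}{\textbf{\emph{r}}}
\newcommand{\Dem}{\textbf{\emph{d}}}
\newcommand{\lam}[1]{\lambda^{\text{\tiny #1}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ath}{a^{\text{thresh}}}
\newcommand{\bcrit}{\beta^{\text{crit}}}
\newcommand{\bsing}{\beta^{\text{sing}}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf A Criterion for Threshold Policies in Mean-Field Models of Presymptomatic Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the optimal activity of an agent who may be infected without knowing it, in the discounted mean-field model of Olmez et al.\ with a positive cost of infection. A threshold law was previously proved for a constant mean-field, fast onset of symptoms, and no asymptomatic recovery. We prove it for every measurable path of infection risk, any rate of onset, and any rate of asymptomatic recovery, provided that the activity reward is absolutely continuous and satisfies one differential inequality. In the original model, every constant reward satisfies it. For a sufficiently transmissible virus, the inequality is also necessary. We then solve the stationary problem explicitly. Finally, for a constant reward and a background infection rate below an explicit bound, we prove that the partially observed game has a mean-field equilibrium in threshold policies.
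\end{abstract}

\section{INTRODUCTION}

Should a person who is more likely to be infected be less willing to go out? She poses a greater danger to others, but she also has less to lose from one more exposure. A threshold policy, under which she is active only while her probability of infection is small, is optimal when the first consideration prevails over the second.

Olmez et al.~\cite{olmez1} formulated this question within a partially observed mean-field game (MFG). Their threshold result~\cite[Prop.~3]{olmez1} has three restrictions: (i) the infection risk $\beta$ and the activity reward $\alpha$ are constant in time; (ii) symptoms appear sufficiently fast, and $\beta$ lies in a proper subinterval of the subcritical range; and (iii) no agent recovers without symptoms. The sequel~\cite{olmez2} adds asymptomatic recovery and a background infection rate. It reports numerical evidence for thresholds in the stationary problem with asymptomatic recovery, and leaves the analysis of that case open. Neither paper proves that the partially observed game has an equilibrium. Restriction (i) is the most serious, because $\beta$ rises and falls during an epidemic.

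The contribution of the present paper is to remove all three restrictions. For a discounted cost, a positive cost of infection, and an absolutely continuous reward, we reach three conclusions.

\newP{Thresholds under arbitrary risk} If the reward satisfies inequality~\eqref{eq:R}, the optimal law is of threshold type for \emph{every} measurable $\beta$ (Prop.~\ref{prop:main}). In the model of~\cite{olmez1}, this includes every constant or nondecreasing reward. If the inequality fails and the virus is sufficiently transmissible, then some $\beta$ makes an agent with a higher belief active while an agent with a lower belief isolates (Prop.~\ref{prop:converse}).

\newP{Partial activity} For constant $\beta$ and $\alpha$, the optimal law is explicit for all transition rates (Prop.~\ref{prop:stat}). In a regime not covered by~\cite{olmez1}, the agent settles on an intermediate level of activity that holds her belief at the threshold.

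\newP{Equilibrium} The game with a constant reward, which is the game posed in~\cite{olmez2}, has an equilibrium when the background rate is below an explicit bound (Prop.~\ref{prop:game}). With no background infection and a nonzero seed of unaware infected agents, no equilibrium stops the epidemic short of herd immunity. We do not prove existence when $\alpha$ is itself generated by the population, as it is in~\cite{olmez1}.

\medskip

Equilibria with hidden health states are known in other models. Kordonis et al.~\cite{kordonis} treat piecewise constant actions, and Phelan and Toda~\cite{phelan} treat discrete time with off-path beliefs tied to the aggregate state. Doebeli and Vladimirsky~\cite{doebeli} compute equilibria with unobserved loss of immunity. Partial distancing under linear costs appears as an equilibrium effect in~\cite{toxvaerd}. Threshold results for partially observed control usually rest on submodularity~\cite{krishnamurthy}. Our proof uses two classical tools, the minimum principle and the concavity of the value in the belief~\cite{smallwood}. The new step is a comparison principle for the largest exposure rate that an agent is willing to accept.

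The model is recalled in Sec.~\ref{sec:model}. The results for a single agent are stated in Sec.~\ref{sec:single}, and those for the game in Sec.~\ref{sec:game}. All proofs are collected in the Appendix.

\section{Problem formulation: Model and reduction}\label{sec:model}

\subsection{Model for a single agent}

\newP{Dynamics} The state $X_t$ is one of $\Sem$ (susceptible), $\Aem$ (infected without symptoms), $\Iem$ (symptomatic), $\Rem$ (recovered) and $\Dem$ (dead). An agent with activity $U_t\in[0,1]$ moves from $\Sem$ to $\Aem$ at rate
\[
\eta+B_tU_t,\qquad B_t:=\lam{SA}\beta_t .
\]
The transitions $\Aem\to\Iem$, $\Aem\to\Rem$, $\Iem\to\Rem$ and $\Iem\to\Dem$ have rates $\lam{AI}$, $\lam{AR}$, $\lam{IR}$ and $\lam{ID}$. All rates are nonnegative, and $\lam{SA},\lam{AI}>0$. These are the dynamics of~\cite{olmez2}. Those of~\cite{olmez1} have $\eta=\lam{AR}=0$.

\newP{Optimal control objective} With $T$ the hitting time of $\{\Rem,\Dem\}$, the agent minimizes
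\[
{\sf E}\Big(\int_0^Te^{-\gamma t}c(X_t,U_t;\alpha_t)\ud t+e^{-\gamma T}\bar\phi(X_T)\Big).
\]
The running cost is $-\alpha_tu$ in state $\Sem$, $(1-\alpha_t)u$ in state $\Aem$, and $1+(1-\alpha_t)u$ in state $\Iem$. As in~\cite{olmez2}, the cost stops at recovery whether or not the agent notices it.

\newP{Information structure} The agent observes only whether she is in $\Iem$ and whether she is in $\Dem$. Her control is progressively measurable with respect to these observations, and $\pi_t$ denotes her posterior. In state $\Iem$ she isolates, with value
\[
\bar\phi(\Iem)=\frac{1+\lam{IR}\bar\phi(\Rem)+\lam{ID}\bar\phi(\Dem)}{\gamma+\lam{IR}+\lam{ID}} .
\]

\newP{Notation} Set $\mu:=\lam{AI}+\lam{AR}$, $\kappa:=\gamma+\mu$, and
\[
f:=\frac{\lam{AI}\bar\phi(\Iem)+\lam{AR}\bar\phi(\Rem)}{\kappa},\qquad q^0:=\frac{\gamma f}{\gamma+\eta}.
\]
The number $f$ is the fully observed value $\bar\phi(\Aem)$. The following is assumed throughout.

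\medskip
\begin{assumption}\label{ass:1}
$\gamma>0$ and $f>0$. The function $\beta:[0,\infty)\to[0,1]$ is measurable, and $\alpha:[0,\infty)\to(0,1)$ is locally absolutely continuous.
\end{assumption}
\medskip

For $\lam{AR}=0$, the condition $f>0$ is~\cite[Assumption~2]{olmez1}.

\subsection{Reduction to a scalar belief}

The observation is constant until symptoms appear. Up to that time, the control is therefore a deterministic measurable function $u$ with values in $[0,1]$. The probabilities $S_t$ and $P_t$ of the states $\Sem$ and $\Aem$ solve
\begin{equation}\label{eq:SP}
\dot S=-(\eta+Bu)S,\qquad \dot P=(\eta+Bu)S-\mu P .
\end{equation}
Exits from $\Aem$ incur expected cost at rate $\kappa fP$. Starting from $(S_t,P_t)=(1-a,a)$, the cost is thus
\begin{multline}\label{eq:J}
J_t^u(a)=\int_t^\infty e^{-\gamma(s-t)}\Big(\kappa fP_s\\
+u_s\big((1-\alpha_s)P_s-\alpha_sS_s\big)\Big)\ud s .
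\end{multline}
Put $\phi_t(a):=\inf_uJ^u_t(a)$. By linearity, the cost from a general belief on $\{\Sem,\Aem,\Rem\}$ with $\pi_t(\Rem)<1$ is $\pi_t(\Rem)\bar\phi(\Rem)+(1-\pi_t(\Rem))J_t^u(A_t)$, where
\[
A_t:=\frac{\pi_t(\Aem)}{\pi_t(\Sem)+\pi_t(\Aem)}=\frac{P_t}{S_t+P_t}.
\]
Hence only $A_t$ matters, even when $\lam{AR}>0$, and we call it the belief. By~\eqref{eq:SP},
\begin{equation}\label{eq:filter}
\dot A_t=(1-A_t)(\eta+B_tu_t-\mu A_t).
\end{equation}
An agent with belief $1$ isolates, so we consider initial beliefs in $[0,1)$. Controls that agree almost everywhere (a.e.) are identified.

\section{Optimal control: Single agent}\label{sec:single}

\subsection{Solution for a time-varying mean-field}

The criterion for a threshold law is
\begin{equation}\label{eq:R}
\dot\alpha_t\ \ge\ (1-\alpha_t)(\eta-\mu\alpha_t)\quad\text{for a.e. }t .
\end{equation}
It does not involve $\beta$. In view of~\eqref{eq:filter}, it says that an isolating agent whose belief is below the reward stays below it. For $\eta=0$, it says that $e^{\mu t}\alpha_t/(1-\alpha_t)$ is nondecreasing. Our main result is proved in Appendix~\ref{app:main}.

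\medskip
\begin{proposition}[Threshold law]\label{prop:main}
Suppose~\eqref{eq:R} holds. Then for every $\beta$:
\begin{enumerate}
\item From each $(t_0,a)$, an optimal control exists and the optimal belief path is unique. The control is unique if $a<\alpha_{t_0}$, or if~\eqref{eq:R} is strict a.e.
\item The function $\phi_t$ is $C^1$ on $[0,\alpha_t)$. The \emph{tolerance}
\begin{equation}\label{eq:tol}
b_t(a):=\frac{\alpha_t-a}{(1-a)\,\phi_t'(a)},\qquad 0\le a<\alpha_t,
\end{equation}
is positive, continuous in $(t,a)$, and strictly decreasing in $a$, with limit $0$ as $a\uparrow\alpha_t$.
\item Let $\ath_t:=\sup\{a<\alpha_t:b_t(a)>B_t\}$, with $\sup\emptyset=0$. A control is optimal if and only if, for a.e.\ $t$,
\begin{equation}\label{eq:rule}
u_t=\begin{cases}1&\text{if }A_t<\ath_t,\\ 0&\text{if }A_t>\ath_t.\end{cases}
\end{equation}
\end{enumerate}
\end{proposition}
\medskip

\begin{remark}
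The coefficient of $u$ in the HJB equation of~\cite{olmez1} equals $(1-a)\phi_t'(a)(B_t-b_t(a))$. The two considerations in the Introduction are visible in~\eqref{eq:tol}. The net reward $(\alpha_t-a)/(1-a)$ decreases with $a$, but so does the marginal cost of infection $\phi_t'(a)$, because $\phi_t$ is concave. The proposition asserts that their ratio still decreases.
\end{remark}
\medskip

The converse is proved in Appendix~\ref{app:converse}.

\medskip
\begin{proposition}[Necessity]\label{prop:converse}
Suppose $\lam{SA}q^0>1$ and~\eqref{eq:R} does not hold. Then there exist a piecewise continuous $\beta$ with values in $(0,1)$, a time $t_0$, beliefs $a<\tilde a$, and $\delta>0$ with the following property. On $[t_0,t_0+\delta]$, every optimal control from $(t_0,a)$ equals $0$, and every optimal control from $(t_0,\tilde a)$ equals $1$.
\end{proposition}
\medskip

Thus, when $\lam{SA}q^0>1$, a threshold law is optimal for every $\beta$ if and only if~\eqref{eq:R} holds.

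\subsection{The stationary case}

Let $\beta_t=\bar\beta$ and $\alpha_t=\bar\alpha$. Write $B=\lam{SA}\bar\beta$ and, as in~\cite{olmez2}, $\bcrit:=\bar\alpha/(\lam{SA}q^0)$. If $\bar\beta=0$, the control does not affect the state and the threshold is $\bar\alpha$. For $\bar\beta>0$, put $m:=(\gamma+\mu\bar\alpha)/\kappa$ and
\begin{align*}
k(u)&:=\frac{\gamma f+mu}{\gamma+\eta+Bu},\\
v(a)&:=\min\big\{1,(\mu a-\eta)^+/B\big\},\\
H(a)&:=(1-\bar\alpha)\Big(\frac{\kappa a}{1-a}-\frac{\mu^2a}{\kappa}\Big).
\end{align*}
The function $H$ increases strictly from $0$ to $\infty$ on $[0,1)$. The next result, proved in Appendix~\ref{app:stat}, does not need~\eqref{eq:R}.

\medskip
\begin{proposition}[Stationary solution]\label{prop:stat}
Let $\bar\beta>0$ and $\bar\alpha$ be constant.
\begin{enumerate}
\item If $\bar\beta\ge\bcrit$, the optimal control is $u\equiv0$.
\item If $\bar\beta<\bcrit$, let $\hat a\in(0,1)$ be the solution of
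\[
H(\hat a)=\gamma\bar\alpha+m\eta-\gamma fB,
\]
and set
\[
u^*:=v(\hat a),\qquad \ath:=\frac{\bar\alpha-Bk(u^*)}{1-Bk(u^*)} .
\]
Then $0<\ath<\bar\alpha$, and the unique optimal control is given by the law
\[
\bar\psi(a)=\begin{cases}1&\text{if }a<\ath,\\ u^*&\text{if }a=\ath,\\ 0&\text{if }a>\ath.\end{cases}
\]
\item Let $\eta=0$, and let $\lam{SA}\bsing$ be the root $x\in(0,\mu)$ of $H(x/\mu)+\gamma fx=\gamma\bar\alpha$. Then $\bsing<\bcrit$ and
\begin{equation}\label{eq:bsing}
\lam{SA}\bsing\le\sqrt{\gamma\mu\bar\alpha/(1-\bar\alpha)} .
\end{equation}
Moreover, $u^*=1$ for $\bar\beta\le\bsing$, and $0<u^*<1$ for $\bsing<\bar\beta<\bcrit$.
\end{enumerate}
\end{proposition}
\medskip

\begin{remark}
For $\eta=\lam{AR}=0$, part 1 and the threshold formula with $u^*=1$ are due to~\cite{olmez1}. The verification argument there requires a fully active agent's belief to settle below the threshold, which means $\bar\beta<\bsing$. By~\eqref{eq:bsing}, this range shrinks to zero with $\gamma$. For example, if $\mu=0.2$, $\gamma=10^{-4}$, $\bar\alpha=0.5$ and $f=10$, it is less than $9\%$ of the interval $(0,\bcrit)$.
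\end{remark}
\medskip

\begin{remark}
For $\lam{AR}>0$, Prop.~\ref{prop:stat} settles the threshold question raised in~\cite[Sec.~IV-B]{olmez2}. In the simplex of beliefs on $\{\Sem,\Aem,\Rem\}$, the switching curve is the straight segment $\pi(\Aem)=\ath\,(\pi(\Sem)+\pi(\Aem))$.
\end{remark}

\section{Mean-field game: Constant reward}\label{sec:game}

\subsection{Model for the mean-field}

The rates out of $\Aem$ and $\Iem$ may now depend on an attribute $\theta$ in a finite set. We write $\mu_\theta$ and $\bcrit_\theta$ accordingly, and impose Assumption~\ref{ass:1} for each $\theta$.

\medskip
\begin{assumption}\label{ass:2}
The reward is a constant $\bar\alpha$, and $\eta<\mu_\theta\bar\alpha$ for every $\theta$.
\end{assumption}
\medskip

The inequality is automatic when $\eta=0$. Beliefs can merge at the threshold in finite time, as they do when $0<u^*<1$ in Prop.~\ref{prop:stat}, so their distribution need not have a density. We therefore label agents by their \emph{type} $z=(\theta,a)$, where $a\in[0,1)$ is the initial belief.

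Let $\nu(E)$ be the fraction of the population that starts in $\{\Sem,\Aem\}$ with type in $E$. Among those with belief $a$, a fraction $a$ is infected. The Borel measure $\nu$ is arbitrary, with total mass at most $1$. Agents who know that they are infected isolate and do not contribute to $\beta$.

Given $\beta$, each type has a unique optimal control $u^z$ by Prop.~\ref{prop:main}. Let $(S^z,P^z)$ be the corresponding solution of~\eqref{eq:SP}. The activity of the infected population is
\[
\Lambda(\beta)_t:=\int u_t^zP_t^z\,\nu(\mathrm{d}z).
\]

\begin{definition}
A \emph{mean-field equilibrium} (MFE) is a function $\beta$ with $\Lambda(\beta)=\beta$ a.e.
\end{definition}

\subsection{Existence and properties of equilibria}

The following is proved in Appendix~\ref{app:game}.

\medskip
\begin{proposition}[Equilibrium]\label{prop:game}
Under Assumption~\ref{ass:2}:
\begin{enumerate}
\item An MFE exists. In every MFE, the agents of each attribute follow a threshold law~\eqref{eq:rule}.
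\item Every MFE agrees a.e.\ with a Lipschitz function bounded by $\max_\theta\bcrit_\theta$.
\item If $\eta=0$ and $\int a\,\nu(\mathrm{d}z)>0$, then in every MFE
\[
\int\frac{\lam{SA}}{\mu_\theta}\,S^z_\infty\,\nu(\mathrm{d}z)\le1,\qquad S^z_\infty:=\lim_{t\to\infty}S^z_t .
\]
\end{enumerate}
\end{proposition}
\medskip

\begin{remark}
For a single attribute, part 3 says that the final susceptible fraction is at most $\mu/\lam{SA}$, however small the seed and however costly the disease. With full observation, by contrast, there are no new infections~\cite[Prop.~2]{olmez1}. This confirms, in equilibrium, the qualitative argument of~\cite[Sec.~IV-D]{olmez2} that lack of information alone can cause an epidemic among rational agents.
\end{remark}

\section{Conclusions and directions for future work}

Under inequality~\eqref{eq:R}, threshold policies are optimal whatever the course of the epidemic. The resulting uniqueness of best responses leads to an equilibrium of the game with constant reward. We have not shown that this equilibrium is unique. Existence also remains open when $\alpha$ is the average activity of the population. Prop.~\ref{prop:main} applies to any equilibrium of that game whose reward satisfies Assumption~\ref{ass:1} and~\eqref{eq:R}, but a rapid collective withdrawal would violate~\eqref{eq:R}.

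\begin{thebibliography}{9}
\bibitem{olmez1} S.~Y. Olmez, S.~Aggarwal, J.~W. Kim, E.~Miehling, T.~Ba\c{s}ar, M.~West, and P.~G. Mehta, ``Modeling presymptomatic spread in epidemics via mean-field games,'' arXiv:2111.10422, 2021.
\bibitem{olmez2} S.~Y. Olmez, S.~Aggarwal, J.~W. Kim, E.~Miehling, T.~Ba\c{s}ar, M.~West, and P.~G. Mehta, ``How does a rational agent act in an epidemic?'' arXiv:2206.02222, 2022.
\bibitem{kordonis} I.~Kordonis, A.-R. Lagos, and G.~P. Papavassilopoulos, ``Dynamic games of social distancing during an epidemic: Analysis of asymmetric solutions,'' arXiv:2105.12431, 2021.
\bibitem{phelan} T.~Phelan and A.~A. Toda, ``Optimal epidemic control in equilibrium with imperfect testing and enforcement,'' arXiv:2104.04455, 2021.
\bibitem{doebeli} C.~Doebeli and A.~Vladimirsky, ``Partial health status observability and time horizon uncertainty in mean-field game epidemiological models,'' arXiv:2604.04305, 2026.
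\bibitem{toxvaerd} F.~Toxvaerd, ``Equilibrium social distancing,'' Cambridge Working Papers in Economics, 2020.
\bibitem{krishnamurthy} V.~Krishnamurthy, ``Structural results for partially observed Markov decision processes,'' arXiv:1512.03873, 2015.
\bibitem{smallwood} R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Operations Research}, vol.~21, pp.~1071--1088, 1973.
\bibitem{sugeno} M.~Sugeno, ``Theory of fuzzy integrals and its applications,'' Ph.D. dissertation, Tokyo Institute of Technology, 1974.
\end{thebibliography}

\appendix

\subsection{Derivations}\label{app:deriv}

Inequality~\eqref{eq:R} is not assumed in this subsection. Differential equations hold a.e., and a tilde marks the quantities of a second control $\tilde u$. Along a belief path, set
\[
y:=\frac1{1-A},\qquad n:=\frac{\alpha-A}{1-A}=1-(1-\alpha)y .
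\]
Then $n\le\alpha<1$, and the running cost in~\eqref{eq:J} is $\kappa fP-uSn$. By~\eqref{eq:filter},
\begin{align}
\dot y&=(\eta+Bu-\mu)y+\mu,\label{eq:y}\\
\tfrac{\mathrm d}{\mathrm dt}(\tilde y-y)&=(\eta+B\tilde u-\mu)(\tilde y-y)+B(\tilde u-u)y.\label{eq:dy}
\end{align}
We also put
\[
\chi:=\dot\alpha/(1-\alpha),\qquad \sigma:=\chi+\mu\alpha-\eta .
\]
Both functions are locally integrable, and~\eqref{eq:R} reads $\sigma\ge0$.

\medskip
\begin{lemma}\label{lem:path}
If two belief paths start at the same point and $(\tilde u-u)(\tilde A-A)\le0$ a.e., then $\tilde A=A$, and $B\tilde u=Bu$ a.e.
\end{lemma}
\begin{proof}
By~\eqref{eq:dy}, the derivative of $(\tilde y-y)^2$ is at most $2(\eta+\lam{SA})(\tilde y-y)^2$. Gronwall's inequality gives $\tilde y=y$, and then~\eqref{eq:dy} gives $B\tilde u=Bu$.
\end{proof}

\newP{Adjoint variables} For any control $u$, define
\begin{align}
g_t&:=\int_t^\infty e^{-\kappa(s-t)}(1-\alpha_s)u_s\ud s,\label{eq:g}\\
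q_t&:=\int_t^\infty e^{-\int_t^s(\gamma+\eta+Bu)}(\gamma f+u_s-\mu g_s)\ud s.\label{eq:q}
\end{align}
Then $0\le g\le1/\kappa$, $|q|\le f+1/\gamma$, and
\begin{equation}\label{eq:adj}
\begin{aligned}
\dot g&=\kappa g-(1-\alpha)u,\\
\dot q&=(\gamma+\eta+Bu)q+\mu g-\gamma f-u .
\end{aligned}
\end{equation}
For $u\equiv0$ we have $g=0$ and $q=q^0$.

Let $(\tilde S,\tilde P)$ start from $(1-a,a)$ at time $t$ under $\tilde u$, and put $W:=\tilde S(f+g-q)+\tilde P(f+g)$. From~\eqref{eq:SP} and~\eqref{eq:adj},
\[
\dot W-\gamma W+\kappa f\tilde P-\tilde u\tilde S\tilde n=(\tilde u-u)\tilde S(Bq-\tilde n).
\]
Multiply by $e^{-\gamma(s-t)}$ and integrate, first for $\tilde u=u$ and then for general $\tilde u$. This gives
\begin{gather}
J_t^u(a)=f+g_t-(1-a)q_t,\label{eq:affine}\\
J_t^{\tilde u}(a)-J_t^u(a)=\int_t^\infty\! e^{-\gamma(s-t)}(\tilde u-u)\tilde S(Bq-\tilde n)\ud s.\label{eq:diff}
\end{gather}

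\begin{lemma}\label{lem:exist}
Give the controls the weak$^*$ topology of $L^\infty[0,\infty)$, and give $\beta$ the topology of $L^1_{\rm loc}$. Then $q_t$ and $J_t^u(a)$ are jointly continuous in $(t,a,u,\beta)$. Optimal controls exist, and a limit of optimal controls along convergent data $(t,a,\beta)$ is optimal.
\end{lemma}
\begin{proof}
If $u^j\to u$ and $\beta^j\to\beta$, then $B^ju^j\to Bu$ weak$^*$, so the primitives of $B^ju^j$ converge locally uniformly. By~\eqref{eq:g} and~\eqref{eq:q}, whose tails are uniformly small, $g^j$ and $q^j$ converge locally uniformly. The same holds for the solutions of~\eqref{eq:SP}, by variation of constants. The claims follow from~\eqref{eq:affine}, since the set of controls is compact and metrizable.
\end{proof}

\medskip
\begin{lemma}\label{lem:nec}
Along an optimal control,
\begin{equation}\label{eq:qlow}
q_t\ge q^0+y_tg_t>0 .
\end{equation}
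With $b:=n/q$, we have a.e.
\begin{equation}\label{eq:pmp}
u=1\ \text{on }\{b>B\},\qquad u=0\ \text{on }\{b<B\},
\end{equation}
and $\dot b=F_t(b,q,g)$, where
\begin{multline}\label{eq:F}
F_t(b,q,g):=\frac{\sigma_t+(b-B_t)^++\gamma fb}{q}\\
-\Big(\kappa+\chi_t+\mu\frac gq\Big)b .
\end{multline}
\end{lemma}
\begin{proof}
Since $S+P>0$, the tail of an optimal control is optimal from $(t,A_t)$ for each $t$. Comparing it with the zero control in~\eqref{eq:affine} gives~\eqref{eq:qlow}.

Let $w$ be any control and put $\tilde u=u+\epsilon(w-u)$ in~\eqref{eq:diff}. Divide by $\epsilon$ and let $\epsilon\downarrow0$. As $|\tilde S\tilde n|\le1$, dominated convergence yields
\[
\int e^{-\gamma s}(w-u)\,Sq\,(B-b)\ud s\ge0 .
\]
This implies~\eqref{eq:pmp}. Finally,~\eqref{eq:y} gives
\[
\dot n=\sigma-Bu+(\eta+Bu-\mu-\chi)n .
\]
Substituting this and~\eqref{eq:adj} into $\dot b=(\dot n-b\dot q)/q$, we get
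\[
\dot b=\frac{\sigma+u(b-B)+\gamma fb}{q}-\Big(\kappa+\chi+\mu\frac gq\Big)b .
\]
By~\eqref{eq:pmp}, $u(b-B)=(b-B)^+$.
\end{proof}

\medskip
\begin{lemma}\label{lem:concave}
Let $u$ and $\tilde u$ be optimal from $(t,a)$ and $(t,\tilde a)$, where $a<\tilde a$. Then, at time $t$,
\[
\tilde q\le q,\qquad g-\tilde g\ge(1-\tilde a)(q-\tilde q),\qquad \tilde g/\tilde q\le g/q .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:affine}, $J_t^u-J_t^{\tilde u}$ is affine with slope $q-\tilde q$. It is nonpositive at $a$ and nonnegative at $\tilde a$. This gives the first two inequalities. By the second one and~\eqref{eq:qlow},
\begin{align*}
g\tilde q-\tilde gq&=(g-\tilde g)\tilde q-\tilde g(q-\tilde q)\\
&\ge(q-\tilde q)\big((1-\tilde a)\tilde q-\tilde g\big)\ge0,
\end{align*}
which is the third.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:main}}\label{app:main}

Step 1 compares the tolerances of two optimal agents. Steps 2--4 deduce the three parts of the proposition.

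\newP{Step 1} Let $u$ and $\tilde u$ be any optimal controls from $(t_0,a)$ and $(t_0,\tilde a)$, where $a<\tilde a$ and $a<\alpha_{t_0}$. We claim that
\begin{equation}\label{eq:order}
\tilde b_{t_0}<b_{t_0}.
\end{equation}
Since $\sigma\ge0$, equation~\eqref{eq:F} gives
\[
\dot b\ge(\gamma f/q-\kappa-\chi-\mu g/q)\,b .
\]
As $b_{t_0}>0$, it follows that
\begin{equation}\label{eq:pos}
b_t>0\quad\text{for all }t\ge t_0 .
\end{equation}

Suppose that~\eqref{eq:order} is false, so that $D:=\tilde b-b$ has $D_{t_0}\ge0$. At $t_0$ we have $\tilde b\tilde q=\tilde n<n=bq$ and $\tilde b\ge b>0$. Together with Lemma~\ref{lem:concave}, this gives
\begin{equation}\label{eq:strict}
\tilde q_{t_0}<q_{t_0},\qquad \tilde g_{t_0}<g_{t_0}.
\end{equation}

Let $t_1\in(t_0,\infty]$ be the first time at which the two beliefs meet. Lemma~\ref{lem:concave} applies at each $t\in[t_0,t_1)$. Because $\sigma\ge0$ and $b>0$, it yields
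\[
F_t(b,\tilde q,\tilde g)-F_t(b,q,g)\ge\gamma fb\Big(\frac1{\tilde q}-\frac1q\Big)\ge0 .
\]
By~\eqref{eq:qlow}, $F_t(\cdot,\tilde q,\tilde g)$ is Lipschitz with constant at most $(1+\gamma f)/q^0+\kappa+\mu+|\chi_t|$. Hence there is a locally integrable function $\ell$ such that
\[
\dot D\ge\ell D+\gamma fb\,(1/\tilde q-1/q)\quad\text{on }[t_0,t_1).
\]
The last term is nonnegative, and it is positive near $t_0$ by~\eqref{eq:strict}. Therefore $D>0$ on $(t_0,t_1)$.

For a.e.\ $t$ in this interval, $\tilde u_t<1$ implies $b_t<\tilde b_t\le B_t$, and so $u_t=0$. Thus $\tilde u\ge u$ a.e.\ on $(t_0,t_1)$. By~\eqref{eq:dy},
\[
\tilde y_t-y_t\ge e^{-\mu(t-t_0)}(\tilde y_{t_0}-y_{t_0})
\]
there, which forces $t_1=\infty$. But then~\eqref{eq:g} gives $\tilde g_{t_0}\ge g_{t_0}$, contradicting~\eqref{eq:strict}. This proves~\eqref{eq:order}.

\newP{Step 2} Existence is part of Lemma~\ref{lem:exist}. Let $u$ and $\tilde u$ be optimal from the same point, and consider a time with $A_t<\tilde A_t$. If $A_t<\alpha_t$, then $\tilde b_t<b_t$ by Step 1. Otherwise $\tilde b_t<0\le B_t$. In both cases~\eqref{eq:pmp} gives $\tilde u_t\le u_t$, outside a null set. By symmetry and Lemma~\ref{lem:path}, $\tilde A=A$, and $\tilde u=u$ a.e.\ on $\{B>0\}$.

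On $\{B=0\}$, condition~\eqref{eq:pmp} determines the control except on
\[
Z:=\{t:B_t=0,\ A_t=\alpha_t\}.
\]
If $a<\alpha_{t_0}$, then $Z$ is empty by~\eqref{eq:pos}. In general $\dot A=\dot\alpha$ a.e.\ on $Z$, so~\eqref{eq:R} is an equality a.e.\ on $Z$. Hence $Z$ is null if~\eqref{eq:R} is strict a.e. This proves part 1.

\newP{Step 3} For $a<\alpha_t$, let $q(t,a)$ be the value of $q_t$ for the unique optimal control from $(t,a)$. It is continuous in $(t,a)$ by Lemma~\ref{lem:exist}, compactness and uniqueness. By~\eqref{eq:affine}, $\phi_t$ is concave and $q(t,a)$ is a supergradient at $a$. A concave function with a continuous selection of supergradients is $C^1$, so $\phi_t'(a)=q(t,a)$.

The tolerance~\eqref{eq:tol} is therefore the quantity $b$ of Lemma~\ref{lem:nec}. It is strictly decreasing by Step 1. It is positive and tends to $0$ as $a\uparrow\alpha_t$ because $q\ge q^0$. This proves part 2.

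\newP{Step 4} Let $u$ be optimal. If $A_t<\ath_t$, then $b_t>B_t$ by part 2. If $A_t>\ath_t$, we claim that $b_t<B_t$. For $A_t<\alpha_t$, this follows from strict monotonicity. For $A_t>\alpha_t$, we have $b_t<0$. For $A_t=\alpha_t$, we have $b_t=0<B_t$, since $B_t=0$ would give $\ath_t=\alpha_t$. Thus~\eqref{eq:pmp} implies~\eqref{eq:rule}.

Conversely, let $\tilde u$ obey~\eqref{eq:rule}, and let $u$ be optimal from the same point. Both obey the same threshold rule, so $(\tilde u-u)(\tilde A-A)\le0$ a.e. By Lemma~\ref{lem:path}, they produce the same $(S,P)$ and differ only on $Z$, up to a null set. On $Z$ we have $n=0$, so their costs agree. This proves part 3.

\subsection{Proof of Prop.~\ref{prop:converse}}\label{app:converse}

We make the risk prohibitive outside two short windows. Only the agent with the lower belief will use the second window, and this will make her avoid the first.

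\newP{Step 1} Let $\bar A$ be the belief of an agent who isolates from time $t_0$ on, with associated $\bar y$ and $\bar n$. The function $Y:=1/(1-\alpha)$ solves $\dot Y=(\eta+\sigma-\mu)Y+\mu$. By~\eqref{eq:y},
\[
\tfrac{\mathrm d}{\mathrm dt}\big(e^{(\mu-\eta)t}(Y-\bar y)\big)=e^{(\mu-\eta)t}\sigma Y .
\]
Since~\eqref{eq:R} fails, the right side has a negative integral over some interval. Take $t_0$ to be its left endpoint, and take $\tilde a=\bar A_{t_0}\in(0,\alpha_{t_0})$ close to $\alpha_{t_0}$. Then there is $t_*>t_0$ with $\bar n>0$ on $[t_0,t_*)$ and $\bar n_{t_*}=0$. Put
\begin{align*}
c_1&:=\tfrac12e^{-\kappa(t_*-t_0)}\min_{[t_0,t_*]}(1-\alpha),\\
c_2&:=3e^{|\mu-\eta|(t_*-t_0)}\max_{[t_0,t_*]}\bar y .
\end{align*}
Fix $t_1\in(t_0,t_*)$ so close to $t_*$ that $\epsilon:=\bar n_{t_1}/q^0$ satisfies
\begin{equation}\label{eq:eps}
4c_2\epsilon q^0<c_1\bar n_{t_0}.
\end{equation}
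For small $h>0$, let $I_1=[t_0,t_0+h^2]$ and $I_2=[t_1,t_1+h]$, and define
\[
B_t:=\begin{cases}\bar n_t/(q^0+c_1h/2)&\text{if }t\in I_1,\\ \bar n_t/q^0&\text{if }t\in I_2,\\ 1/q^0&\text{otherwise.}\end{cases}
\]
Then $\beta=B/\lam{SA}$ takes values in $(0,1)$. Since $b\le n^+/q^0<1/q^0$, every optimal control vanishes off $I_1\cup I_2$. The estimates below are as $h\downarrow0$, and are uniform over controls supported in $I_1\cup I_2$.

\newP{Step 2} Consider an optimal control from $(t_0,\tilde a)$. By~\eqref{eq:dy}, $y\ge\bar y$. On $I_2\cap\{y>\bar y\}$ we have $b<B$, so $u=0$ a.e. On $\{y=\bar y\}$, equation~\eqref{eq:dy} gives $u=0$ a.e. The control is therefore supported in $I_1$.

It follows that $q=q^0+O(h^2)$ and $n=\bar n+O(h^2)$ on $I_1$. Hence, on $I_1$,
\[
b-B=\bar n\Big(\frac1{q^0}-\frac1{q^0+c_1h/2}\Big)+O(h^2)>0
\]
for small $h$, and $u=1$ there.

\newP{Step 3} Define $a\in(0,\tilde a)$ by requiring that $\Delta:=\bar y-y$ start from
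\[
\Delta_{t_0}=3\epsilon h\,\bar y_{t_1}e^{(\mu-\eta)(t_1-t_0)}\le c_2\epsilon h .
\]
We have $\dot\Delta=(\eta-\mu)\Delta-Buy$. Thus $\Delta\le2c_2\epsilon h$ on $I_1$ for small $h$, and $\Delta_{t_1}=3\epsilon h\bar y_{t_1}+O(h^2)$. On $I_2$ we have $By=\epsilon\bar y_{t_1}+o(1)$, so under any control
\[
2-o(1)\le\frac{\Delta_t}{\epsilon h\bar y_{t_1}}\le3+o(1),\qquad t\in I_2 .
\]
Apply~\eqref{eq:diff} at time $t_1$ with the zero control as reference. The cost that $u$ saves relative to isolation is
\[
\int_{I_2}e^{-\gamma(s-t_1)}S_s(1-\alpha_s)\,\Delta_su_s\ud s .
\]
The factor in front of $\Delta_su_s$ is $1+o(1)$ times its value at $t_1$. An optimal control saves at least as much as full activity on $I_2$. Hence, for small $h$,
\[
\int_{I_2}u\ud s\ge(2/3-o(1))h\ge h/2 .
\]
By~\eqref{eq:g} and~\eqref{eq:qlow}, $g\ge c_1h$ and $q\ge q^0+c_1h$ on $I_1$. Therefore, on $I_1$,
\[
b\le\frac{\bar n+2c_2\epsilon h}{q^0+c_1h}<\frac{\bar n}{q^0+c_1h/2}=B .
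\]
The strict inequality is equivalent to $4c_2\epsilon(q^0+c_1h/2)<c_1\bar n$, which holds for small $h$ by~\eqref{eq:eps}. So $u=0$ on $I_1$, and the proposition follows with $\delta=h^2$.

\subsection{Proof of Prop.~\ref{prop:stat}}\label{app:stat}

\noindent{\bf Proof of part 1:} Where $A>0$, we have $b\le n^+/q^0<\bar\alpha/q^0\le B$, so $u=0$ a.e. On $\{A=0\}$ we have $\dot A=0$ a.e., and~\eqref{eq:filter} again gives $u=0$.

\newP{Proof of part 2} Write $n(a)=(\bar\alpha-a)/(1-a)$ and
\[
G(a):=Bk(v(a))-n(a).
\]
Since $m>\bar\alpha>Bq^0$, the function $k$ is increasing. So $G$ is continuous and strictly increasing, with $G(0)=Bq^0-\bar\alpha<0<G(\bar\alpha)$. Let $a^*\in(0,\bar\alpha)$ be its zero.

We use two facts. First, a constant control $u$ has $q=k(u)$, by~\eqref{eq:g} and~\eqref{eq:q}. Second, the constant control $v(a)$, started at $a$, obeys~\eqref{eq:rule} with threshold $a$. Indeed, by~\eqref{eq:filter}, the belief is constant if $0<v(a)<1$, nonincreasing if $v(a)=1$, and nondecreasing if $v(a)=0$.

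We now show that every optimal control obeys~\eqref{eq:rule} with threshold $a^*$.

\medskip\noindent\emph{Case 1: $\eta\le\mu\bar\alpha$.} Prop.~\ref{prop:main} applies, and by time invariance its threshold is a constant $a'$. Since $B>0$, we have $a'<\bar\alpha$. If $a'=0$, the zero control would be optimal from $0$. The tolerance at $0$ would then be $\bar\alpha/q^0>B$, which by continuity contradicts $a'=0$. Hence $0<a'<\bar\alpha$, and the tolerance at $a'$ equals $B$. By the second fact, the constant control $v(a')$ is optimal from $a'$. By the first, $n(a')=Bk(v(a'))$. So $a'=a^*$.

\medskip\noindent\emph{Case 2: $\eta>\mu\bar\alpha$.} Here $v=0$ on $[0,\bar\alpha]$, so $n(a^*)=Bq^0$. Along an optimal path, $A_t>a^*$ implies $b_t\le n_t^+/q^0<B$, and so $u=0$ a.e.\ at such times. On $[0,\bar\alpha]$, the belief increases at speed at least $\zeta:=(1-\bar\alpha)(\eta-\mu\bar\alpha)>0$. A path starting below $a^*$ thus reaches it at a finite time $t_1$ and stays above it afterwards. In particular, $q_{t_1}=q^0$ and $b_{t_1}=B$.

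Before $t_1$ we have $b>0$ and $\gamma fb\le(\gamma+\eta)n$. Then~\eqref{eq:F} gives
\begin{align*}
q\dot b&\le(b-B)^++\mu\bar\alpha-\eta+(\eta-\mu)n\\
&=(b-B)^++(1-n)(\mu A-\eta)\le(b-B)^+-\zeta .
\end{align*}
So $b$ decreases strictly whenever $b<B+\zeta$. If $b_t\le B$ at some $t<t_1$, we would get $b_{t_1}<B$. Hence $b>B$ and $u=1$ before $t_1$.

\medskip

In both cases, Lemma~\ref{lem:path} and $B>0$ show that only one control obeys the rule from a given initial belief. By the second fact, this control is $1$ below $a^*$, $0$ above $a^*$, and $v(a^*)$ once $a^*$ is reached.

It remains to show that $v(a^*)=v(\hat a)$, because $G(a^*)=0$ then gives $a^*=\ath$. Put $K:=\gamma\bar\alpha+m\eta-\gamma fB$. It is positive since $\gamma fB<\bar\alpha(\gamma+\eta)$, so $\hat a$ is well defined. Let $a_-=\eta/\mu$ and $a_+=(\eta+B)/\mu$. For $a\in[a_-,a_+]\cap[0,1)$ we have $Bv(a)=\mu a-\eta$, and so
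\begin{align*}
(\gamma+\mu a)G(a)&=\gamma fB+m(\mu a-\eta)-(\gamma+\mu a)n(a)\\
&=H(a)-K .
\end{align*}
If $a^*\in[a_-,a_+]$, this gives $\hat a=a^*$. If $a^*>a_+$, then $G(a_+)<0$, so $\hat a>a_+$ and both values of $v$ are $1$. If $a^*<a_-$, then either $a_-\ge1$ or $G(a_-)>0$, so $\hat a<a_-$ and both values are $0$.

\newP{Proof of part 3} For $\eta=0$, we have $u^*=\min\{1,\mu\hat a/B\}>0$. It equals $1$ exactly when $B<\mu$ and $H(B/\mu)+\gamma fB\le\gamma\bar\alpha$. The left side increases strictly from $0$ to $\infty$ on $[0,\mu)$, so this condition is $\bar\beta\le\bsing$. The root $x$ satisfies $fx<\bar\alpha$, which gives $\bsing<\bcrit$. Finally, $\kappa\ge\mu$ gives $H(a)\ge(1-\bar\alpha)\mu a^2$, and~\eqref{eq:bsing} follows.

\subsection{Proof of Prop.~\ref{prop:game}}\label{app:game}

The product $\beta u$ is not continuous under weak convergence of both factors. The main task is therefore to construct approximate equilibria that converge strongly.

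\newP{Step 1} Under Assumption~\ref{ass:2}, inequality~\eqref{eq:R} is strict. By uniqueness and Lemma~\ref{lem:exist}, $u^z$ depends weak$^*$ continuously on $(z,\beta)$. In particular, $\int_0^tu^z$ is continuous in $(t,z)$, and its difference quotients in $t$ provide a jointly measurable version of $u_t^z$. The paths $P^z$ depend continuously on $(z,\beta)$, locally uniformly in time. By dominated convergence,
\begin{equation}\label{eq:cont}
\beta^j\to\beta\ \text{in }L^1_{\rm loc}\ \Longrightarrow\ \Lambda(\beta^j)\to\Lambda(\beta)\ \text{weak}^* .
\end{equation}

\newP{Step 2} Given $\beta$, let $b^z$ be the function of Lemma~\ref{lem:nec} for type $z$. Define
\[
\Gamma(\beta)_t:=\sup_E\,\min\Big\{\inf_{z\in E}\frac{(b_t^z)^+}{\lam{SA}},\ \int_EP_t^z\,\nu(\mathrm dz)\Big\},
\]
where $E$ ranges over nonempty Borel sets of types. This expression is a Sugeno integral~\cite{sugeno}.

We have $q\ge q^0$, $0\le g/q\le1$ and $b^+\le\bar\alpha/q^0$, and there are finitely many attributes. By~\eqref{eq:F} and~\eqref{eq:SP}, the functions $(b^z)^+$ and $P^z$ are Lipschitz in $t$, uniformly in $z$ and $\beta$. Suprema and infima preserve a Lipschitz bound. So $\Gamma(\beta)$ is $L$-Lipschitz with $L$ independent of $\beta$, and
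\[
0\le\Gamma(\beta)\le\min\{1,\max_\theta\bcrit_\theta\}.
\]
We claim that, a.e.,
\begin{equation}\label{eq:sign}
\big(\beta-\Gamma(\beta)\big)\big(\Lambda(\beta)-\Gamma(\beta)\big)\le0 .
\end{equation}
By Fubini's theorem, for a.e.\ $t$ condition~\eqref{eq:pmp} holds for $\nu$-a.e.\ $z$. Fix such a $t$.

Suppose $\beta_t>\Gamma_t$. Almost all active types lie in $E=\{z:b_t^z\ge B_t\}$. If $E$ is empty, then $\Lambda_t=0$. Otherwise the first entry of the minimum for $E$ exceeds $\Gamma_t$, so the second is at most $\Gamma_t$. In either case $\Lambda_t\le\Gamma_t$.

Suppose $\beta_t<\Gamma_t$, and let $x\in(\beta_t,\Gamma_t)$. For some $E$, both entries exceed $x$. Almost all types in $E$ are then fully active, so $\Lambda_t>x$. Hence $\Lambda_t\ge\Gamma_t$, and~\eqref{eq:sign} is proved.

For an MFE,~\eqref{eq:sign} gives $\beta=\Gamma(\beta)$ a.e. This proves part 2.

\newP{Step 3} For $j\ge1$, let $\mathcal K_j$ be the set of $j$-Lipschitz functions $[0,\infty)\to[0,1]$. It is convex, and compact for locally uniform convergence. The map
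\[
\beta\mapsto\Big(t\mapsto\int_0^tje^{-j(t-s)}\Lambda(\beta)_s\ud s\Big)
\]
sends $\mathcal K_j$ into itself and is continuous by~\eqref{eq:cont}. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. We obtain $\beta^j$ with
\begin{equation}\label{eq:relax}
\dot\beta^j=j\big(\Lambda(\beta^j)-\beta^j\big),\qquad\beta_0^j=0 .
\end{equation}
Put $\xi:=\beta^j-\Gamma(\beta^j)$. By~\eqref{eq:sign} and~\eqref{eq:relax}, $\frac{\mathrm d}{\mathrm dt}|\xi|\le-j|\xi|+L$ a.e. Hence
\[
|\xi_t|\le e^{-jt}+L/j .
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $\Gamma(\beta^j)$ converges locally uniformly to some $\beta$. Along it, $\beta^j\to\beta$ in $L^1_{\rm loc}$. Integrating~\eqref{eq:relax} gives
\[
\int_0^t\big(\Lambda(\beta^j)-\beta^j\big)\ud s=\beta_t^j/j\to0 .
\]
By~\eqref{eq:cont}, $\Lambda(\beta)=\beta$ a.e. Together with Prop.~\ref{prop:main}, this proves part 1.

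\newP{Step 4} Let $\eta=0$, and let $\beta$ be an MFE, taken Lipschitz. Since $\frac{\mathrm d}{\mathrm dt}(S^z+P^z)=-\mu_\theta P^z$, we have $\int_0^\infty P^z\ud t\le1/\mu_\theta$. So $\beta$ is integrable, and hence $\beta_t\to0$.

Let $E_\delta$ be the set of types with $a\le1-\delta$. On this set, $S_t^z\ge\delta\exp(-\int_0^\infty B)$, and $P_t^z\to0$ uniformly by~\eqref{eq:SP}. Thus $n_t^z\to\bar\alpha$ uniformly on $E_\delta$. Since $q$ is uniformly bounded, there is a time $t_\delta$ after which $b^z>B$ on $E_\delta$, so that all these types are fully active.

Put $I:=\int_{t_\delta}^\infty\beta\ud t$. Integrating the equation for $P^z$, we find
\begin{align*}
I&\ge\int_{E_\delta}\int_{t_\delta}^\infty P_t^z\ud t\,\nu(\mathrm dz)\\
&=\int_{E_\delta}\frac1{\mu_\theta}\Big(P_{t_\delta}^z+\int_{t_\delta}^\infty B_tS_t^z\ud t\Big)\nu(\mathrm dz)\\
&>I\int_{E_\delta}\frac{\lam{SA}}{\mu_\theta}S_\infty^z\,\nu(\mathrm dz).
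\end{align*}
The last inequality is strict for small $\delta$, because $P_{t_\delta}^z\ge ae^{-\mu_\theta t_\delta}$ and $\int_{E_\delta}a\,\nu(\mathrm dz)>0$. Hence $I>0$, and the last integral is less than $1$. Letting $\delta\downarrow0$ proves part 3.

\end{document}
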